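# Exact Bit Rates for Locally Convergent Distributed Unknown-input Observers of Nonlinear Systems on Rooted Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each node of a sensor network sees part of the output and part of the input of a nonlinear plant, and must estimate the whole state in real time. The nodes communicate over error-free links of finite bit rate. We determine exactly which link rates allow robust exponential estimation. The plant is smooth and input-affine, has independent input directions, and operates in a bounded region. The directed graph has a spanning tree. Convergence is local: the initial errors and the measurement noise obey small known bounds.

To every set of nodes we attach an entropy, namely the largest volume growth rate of the linearized motions that this set cannot see. An observer with decay exponent $\alpha$ exists only if each node satisfies a rank condition and the rate entering each set is at least its entropy at level $\alpha$. Conversely, these conditions give every smaller exponent. No node needs to be detectable by itself. For plants spanned by a known dictionary, with a constant input matrix and an operating region given by state and speed bounds, the conditions and the observer are determined by sufficiently rich, noise-free local data.

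## 1. Introduction

A distributed unknown-input observer (DUIO) lets every node of a network reconstruct the state of a plant, although each node misses some of the inputs. Linear designs are due to Yang et al. (2022) and Cao and Wang (2023). Wei et al. (2024) showed that a DUIO can be built from local offline data, provided that every node satisfies a rank condition and one node is detectable by itself. They named nonlinear plants and switching topologies as the next questions. Zhao et al. (2026) have since weakened the rank condition for linear plants. In all these works, neighbors exchange real vectors exactly.

A wireless network carries finitely many bits per second, and the rates needed for estimation are known in two main situations.

* For linear plants without unknown inputs, they are set by the unstable eigenvalues. See Tatikonda and Mitter (2004) for one channel, and Matveev and Savkin (2009) for several sensors and networks.
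* For autonomous nonlinear plants, with one encoder that sees the state and one decoder that sees nothing, they are given by an entropy. Depending on the goal, this is the topological entropy (Savkin, 2006), the estimation entropy (Liberzon and Mitra, 2018), or the restoration entropy (Matveev and Pogromsky, 2016, 2019).

For nonlinear interconnections, Kawan and Delvenne (2016) study the rates needed for controlled invariance, and Matveev et al. (2019) bound the entropy from above. Unknown inputs are a serious obstacle. Sibai and Mitra (2020) showed that a decoder without measurements needs an infinite rate to converge exponentially, even for an integrator.

To our knowledge, no exact rate region is available for a network of nonlinear observers with partial measurements, even when the plant has no inputs. The Slepian–Wolf theorem (1973) suggests a cut condition, but it allows a small probability of error. An observer must work on every trajectory, and in such zero-error problems the analogous counting bound is generally not achievable (Witsenhausen, 1976). Moreover, quantizing each sample separately wastes a positive rate, while sampling rarely can destroy information that the nodes hold only jointly.

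We show that a cut condition is nevertheless exact. For local convergence on a bounded operating region, with independent input directions and a rooted graph, the contributions are these.

* We find the supremum of the decay exponents attainable with given link rates, over all causal coding and estimation rules (Theorem 1). Links may be active intermittently.
* We obtain a necessary and sufficient condition for the existence of a nonlinear DUIO (Corollary 1). The nodewise rank condition proves necessary, while a detectable node does not.
* For plants spanned by a known dictionary, with a constant input matrix and state and speed bounds, we express the conditions and the observer in terms of exact local data (Theorem 2).

The main step is Lemma 3. However long the time horizon, only a bounded number of directions in the space of sampled trajectories are exponentially uncertain, and the entropy controls their total uncertainty. This reduces the problem to lattice coding in fixed dimension. The remaining tools are borrowed: lattice binning (Zamir et al., 2002), random linear network coding (Ahlswede et al., 2000; Ho et al., 2006), and rounding to a shifted grid (Saks and Zhou, 1999). The estimation goal and the singular-value form of the entropy follow Matveev and Pogromsky, and the exponential weight follows Liberzon and Mitra. The proofs are collected in the Appendices.

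*Notation.* Vector norms are Euclidean, and $\|\cdot\|$ is the induced matrix norm. The $l$th **smallest** singular value of a linear map $Q$ is $s_l(Q)$, and $Q^\dagger$ is its pseudoinverse. We write $a^+=\max\{a,0\}$ and $\ln^+a=(\ln a)^+$. Given matrices $Q_i$, the matrix $Q_S$ stacks those with $i\in S$.

## 2. Preliminaries and Problem Formulation

Consider the plant
$$\dot x=f(x)+B(x)u,\qquad y_i=g_i(x)+\nu_i,\quad i\in\mathcal M=\{1,\dots,M\},\tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, the maps $f,B,g_i$ are smooth, and $\nu_i$ is measurement noise. Set $C_i(x)=Dg_i(x)$. The measurable input $u$ contains both controls and disturbances. Node $i$ reads $y_i$ and a subvector $u_i$ of $u$. The other entries form its unknown input $w_i$, so that
$$B(x)u=B_i^m(x)u_i+B_i^p(x)w_i .$$
The cases $m=0$ and $g_i\equiv0$ are allowed.

The operating region is a bounded open set $\mathcal O\subset\mathbb R^n\times\mathbb R^m$. Let $\mathcal X$ be the closure of its projection on $\mathbb R^n$. A trajectory is *admissible* on an interval if $(x(t),u(t))$ stays in a compact subset of $\mathcal O$ for almost all $t$ in that interval.

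**Assumption 1** (*Plant*). The matrix $B(x)$ has full column rank on $\mathcal X$, and admissible trajectories of every finite duration exist.

The nodes communicate over a directed graph $(\mathcal M,\mathcal E)$. Link $e$ has rate $R_e>0$ and delivers one bit, without error, at each of a fixed sequence of positive instants. For some constant $b_0$, the number of these instants in any interval of length $t$ differs from $R_et$ by at most $b_0$. This covers periodically switching topologies, with $R_e$ the average rate. For $S\subseteq\mathcal M$, put
$$\operatorname{cap}(S)=\ln2\sum_{e\text{ from }\mathcal M\setminus S\text{ to }S}R_e .$$

**Assumption 2** (*Communication network*). The graph has a *root*, that is, a node with a directed path to every other node. The set of roots is denoted by $\mathcal R$.

A connected undirected graph is the special case in which every link has a reverse link. Then $\mathcal R=\mathcal M$.

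Node $i$ starts with a guess $\pi_i$ of $x(0)$. A *DUIO* is any collection of deterministic rules by which node $i$ forms its estimate $\hat x_i(t)$ and the bits it sends at time $t$. These rules may use $t$, the guess $\pi_i$, the signals $u_i,y_i$ on $[0,t]$, and the bits received before $t$.

**Definition 1** (*Attainable exponent*). A number $\alpha>0$ is attainable if there are $\kappa,\delta^*>0$ with the following property. For all $\delta\in(0,\delta^*]$ and $\bar\nu\in[0,\delta^*]$, some DUIO guarantees
$$|x(t)-\hat x_i(t)|\le\kappa\,(\delta e^{-\alpha t}+\bar\nu),\qquad i\in\mathcal M,\ t>0,\tag{2}$$
whenever the trajectory is admissible on $[0,t]$ and, for all $j$, $|\pi_j-x(0)|\le\delta$ and $|\nu_j(\cdot)|\le\bar\nu$.

**Problem 1.** Given the plant, the graph and the link rates, decide whether some exponent is attainable. If so, find the supremum of the attainable exponents.

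## 3. Distributed Model-based State Estimation

### 3.1 Hidden variations and their entropy

The nonlinear form of the rank condition of Wei et al. (2024) is
$$C_i(x)B_i^p(x)\ \text{ has full column rank for all }x\in\mathcal X,\ i\in\mathcal M.\tag{3}$$
It is void at a node without unknown inputs. We assume (3) in this subsection and set $H_i=B_i^p(C_iB_i^p)^\dagger$, so that $H_iC_iB_i^p=B_i^p$ on $\mathcal X$.

Let $\mathcal K_T$ be the closure, in the uniform norm, of the set of state paths admissible on $[0,T]$. Along $x\in\mathcal K_T$, with input $u$, define
$$A(t)=\partial_x\big(f(x)+B(x)u\big),\qquad A_i(t)=A-H_i(C_iA+\dot C_i).\tag{4}$$
Here all matrices are evaluated along the path. Let $\Phi_i(t,t')$ be the transition matrix of $A_i$.

**Definition 2** (*Hidden variation*). An absolutely continuous function $\zeta$ is hidden from a nonempty set $S\subseteq\mathcal M$ along $x$ if, almost everywhere,
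$$C_i\zeta=0\quad\text{and}\quad\dot\zeta-A\zeta\in\operatorname{range}B_i^p\qquad\text{for all }i\in S.$$

A hidden variation is thus a first-order change of the trajectory that changes no signal read in $S$. The initial values of the variations hidden on $[0,T]$ form a subspace $V_S(x,T)$. Let $Z_S(x,T):V_S(x,T)\to\mathbb R^n$ be the map $\zeta(0)\mapsto\zeta(T)$. For $\alpha\ge0$, define the *hidden entropy*
$$h_\alpha(S)=\lim_{T\to\infty}\frac{\Lambda_\alpha(S,T)}T,\qquad \Lambda_\alpha(S,T)=\sup_{x\in\mathcal K_T}\sum_l\ln^+\!\big(e^{\alpha T}s_l(Z_S(x,T))\big).\tag{5}$$
The next lemma justifies these definitions.

**Lemma 1** (*Basic properties*). Let Assumption 1 and (3) hold.

i) The set $\mathcal K_T$ is compact. Its elements solve (1) for unique, uniformly bounded inputs. The transition matrices of $A$ and of each $A_i$ depend continuously on $x\in\mathcal K_T$ in the uniform norm.

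ii) A variation $\zeta$ is hidden from $S$ if and only if $\dot\zeta=A_i\zeta$ and $C_i\zeta=0$ for all $i\in S$.

iii) The limit in (5) exists, is finite, and equals the infimum over $T>0$. It does not increase when $S$ grows. For $0\le\gamma<\beta$,
$$h_\gamma(S)\le\big(h_\beta(S)-(\beta-\gamma)\big)^+,\qquad h_\beta(S)\le h_\gamma(S)+n(\beta-\gamma).\tag{6}$$

### 3.2 The rate region

**Theorem 1** (*Data-rate theorem for nonlinear DUIOs*). Let Assumptions 1 and 2 hold.

i) If $\alpha>0$ is attainable, then (3) holds and
$$\operatorname{cap}(S)\ge h_\alpha(S)\qquad\text{for every nonempty }S\subseteq\mathcal M.\tag{7}$$

ii) If (3) holds, and (7) holds with $\beta>0$ in place of $\alpha$, then every $\alpha\in(0,\beta)$ is attainable.

Under (3), the supremum of the attainable exponents is therefore the supremum of the positive solutions of (7). We do not claim that the supremum itself is attained.

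Call $S$ *detectable* if every variation hidden from $S$ on $[0,\infty)$ tends to zero, along every path whose restrictions to $[0,T]$ lie in $\mathcal K_T$ for all $T$. No uniformity is required.

**Corollary 1** (*Existence of a DUIO*). Under Assumptions 1 and 2, some positive exponent is attainable if and only if the following three conditions hold:

a) the rank condition (3) is satisfied;

b) the set $\mathcal R$ of roots is detectable;

c) $\operatorname{cap}(S)>h_0(S)$ for every set $S$ entered by at least one link.

By monotonicity, c) holds if every link into node $i$ has $R_e\ln2>h_0(\{i\})$. Hence a) and b) alone characterize the plants and graphs for which some finite rates suffice.

**Remark 1** (*Special cases*). Suppose that $m=0$, that $\mathcal O$ is forward invariant, and that node $i$ measures nothing. Then $h_0(\{i\})$ is the singular-value expression for the restoration entropy (Matveev and Pogromsky, 2019). For a linear plant, hidden variations are motions of the joint zero dynamics of $S$, and $h_\alpha(S)$ is the sum of $(\operatorname{Re}z+\alpha)^+$ over its invariant zeros $z$. The hypothesis of Wei et al. (2024) then says that a one-element set is detectable.

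**Remark 2** (*The rank condition*). The necessity of (3) does not conflict with Zhao et al. (2026), whose continuous-time observers communicate at every instant. On a digital network, a node is on its own between two transmissions.

### 3.3 Construction of the observer

The observer works on blocks of length $T$. Assumption 1 and (3) are in force throughout this subsection.

Suppose that node $i$ knows the state at the start of a block to within $\delta$. A *local fit* is any admissible trajectory $\xi$ that starts within $\delta$ of the node's guess, has the observed $u_i$, and satisfies $|g_i(\xi)-y_i|\le\bar\nu$. The true trajectory is one such fit.

**Lemma 2** (*Error of a local fit*). For every $T$ there is $c_T$ such that the following holds. If $\bar\nu\le\delta$ and $\xi$ is a local fit on $[0,t]$ with $t\le2T$, then $d=\xi-x$ satisfies, on $[0,t]$,
$$|d|\le c_T\delta,\qquad |d-\Phi_i(\cdot,0)d(0)|+|C_id|\le c_T(\bar\nu+\delta^2).$$

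Fix $\gamma>0$ and a step $\tau$ dividing $T$, and put $t_k=k\tau$, $N=T/\tau$ and $\Psi_i(t,t')=e^{\gamma(t-t')}\Phi_i(t,t')$. For $x\in\mathcal K_T$, define a matrix acting on $z=(z_0,\dots,z_N)\in\mathbb R^{n(N+1)}$ by
$$Q_i(x)z=\Big(z_0,\ \big(z_{k+1}-\Psi_i(t_{k+1},t_k)z_k\big)_{k<N},\ \big(C_i(x(t_k))z_k\big)_{k\le N}\Big).$$
Let $\chi=(e^{\gamma t_k}x(t_k))_{k\le N}$, and let $\chi_i$ be the same vector for the local fit of node $i$. Lemma 2 shows that $Q_i(x)(\chi_i-\chi)$ is small. So the small singular values of $Q_S(x)$ describe what the nodes of $S$ do not know jointly.

**Lemma 3** (*Few directions are uncertain*). For all $\gamma,\epsilon>0$ there are $T_0\ge1$, a step $\tau$ dividing $T_0$, and $c_0\ge1$ with the following property. For every multiple $T$ of $T_0$ and every $x\in\mathcal K_T$, we have $\|Q_i(x)\|\le c_0$ for all $i$, and
$$\sum_{l\le k}\ln^+\frac1{s_l(Q_S(x))}\le(h_\gamma(S)+\epsilon)T+k\ln(c_0T)$$
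for all nonempty $S$ and all $k\le n(N+1)$.

The next lemma turns this bound into a code. Suppose that, for every nonempty $S$,
$$\operatorname{cap}(S)=h_\gamma(S)=0\qquad\text{or}\qquad\operatorname{cap}(S)\ge h_\gamma(S)+3\epsilon.\tag{8}$$
Put $\lambda=\max_ih_\gamma(\{i\})+3\epsilon$ and $k^*=M\lceil\lambda/\epsilon\rceil$. Neither number depends on $T$.

**Lemma 4** (*Zero-error fusion*). Let (8) hold. There is $c_1$ such that the following is true for all large $T$. Let $\tilde Q_1,\dots,\tilde Q_M$ be matrices known to all nodes, with the same number (at least $k^*$) of columns, such that
$$\|\tilde Q_i\|\le2c_0,\qquad\sum_{l\le k^*}\ln^+\frac1{s_l(\tilde Q_S)}\le(h_\gamma(S)+2\epsilon)T\tag{9}$$
for all $i$ and all nonempty $S$. Suppose that each node $i$ holds a vector $\chi_i$ with $|\tilde Q_i(\chi_i-\chi)|\le4\delta$, where $\delta$ is known and $\chi$ is arbitrary. Then a deterministic protocol of duration at most $T-T^{3/4}$ gives each node $i$ a vector $\hat\chi_i$ with
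$$|\hat\chi_i-\chi|\le c_1e^{3\epsilon T}\delta .$$

Each block is processed during the following block, in three steps.

1. Every node computes a local fit and linearizes the plant along it.
2. A root broadcasts $O(\log T)$ bits, which make all nodes round their linearizations to identical matrices $\tilde Q_j$.
3. The nodes run the protocol of Lemma 4. The last component of $\hat\chi_i$ gives the guess for the next block.

Meanwhile, each node obtains its real-time estimate from a local fit started at its latest guess. This construction proves existence. Its blocks may be long, its radius $\delta^*$ may be small, and we make no claim of computational efficiency.

## 4. Distributed Data-driven State Estimation

We now adopt the offline experiments of Wei et al. (2024), with a dictionary in place of the linear model. Let
$$\dot x=\Theta\phi(x)+Bu,\qquad g_i(x)=\Gamma_i\phi(x),$$
where the smooth map $\phi$ is known and the constant matrices $\Theta,B,\Gamma_i$ are not. The operating region is described by $x\in\mathcal X_0$ and $|\dot x|<\bar v$, for a known bounded open set $\mathcal X_0$ and a known $\bar v$.

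Node $i$ records noise-free samples of $\dot x,\phi(x),u_i,y_i$ as the columns of matrices $\dot X_i,\Xi_i,U_i,Y_i$. The corresponding samples $W_i$ of $w_i$ are not recorded. Different nodes may use different experiments.

**Assumption 3** (*Rich data*). For each $i$, the matrix $[\Xi_i^\top\ U_i^\top\ W_i^\top]^\top$ has full row rank.

Let $[N_i^1\ N_i^2\ N_i^3\ N_i^4]$ be any matrix whose kernel is the range of $[\dot X_i^\top\ \Xi_i^\top\ U_i^\top\ Y_i^\top]^\top$, partitioned accordingly.

**Theorem 2** (*Rates and observer from data*). In this setting, let Assumptions 1–3 hold. Then the data determine $\mathcal X$ and all the sets $\mathcal K_T$, and the following statements hold.

i) Condition (3) holds if and only if $\ker N_i^1\cap\ker\big(Y_i\Xi_i^\dagger D\phi(x)\big)=\{0\}$ for all $i$ and all $x\in\mathcal X$.

ii) A variation $\zeta$ is hidden from $S$ if and only if $N_i^1\dot\zeta+N_i^2D\phi(x)\zeta=0$ for all $i\in S$. Under (3), the data therefore determine every $h_\alpha(S)$.

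iii) Under the hypotheses of Theorem 1 ii), the observer of Section 3.3 can be implemented once the nodes have shared these matrices offline.

The matrices $\Theta$ and $B$ need not be identifiable for these conclusions to hold.

## 5. Illustrative Examples

### 5.1 A network without a detectable node

Consider
$$\dot x_1=-x_1+x_2+3v_1-2v_2,\qquad\dot x_2=-\sin x_1+v_1+v_2,$$
with $u=(v_1,v_2)$, on the region $|x_1|,|x_2|<4$, $|u|<10$. Three nodes measure $x_2$. Nodes 1 and 3 read only $v_2$, and node 2 reads only $v_1$. Condition (3) holds.

Hidden variations have $\zeta_2=0$. They obey $\dot\zeta_1=(-1+3\cos x_1)\zeta_1$ for nodes 1 and 3, and $\dot\zeta_1=(-1-2\cos x_1)\zeta_1$ for node 2. Together, the two equations force $\zeta_1\cos x_1=0$ and $\dot\zeta_1=-\zeta_1$. The plant can rest at $x_1=0$, $\pi$ or $\pi/2$. Hence
$$h_\alpha(S)=\begin{cases}2+\alpha,&S\subseteq\{1,3\},\\ 1+\alpha,&S=\{2\},\\ (\alpha-1)^+,&\text{otherwise.}\end{cases}$$

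Let all six links have rate $R$. A DUIO exists if and only if $R>1/\ln2$, and the supremum of the attainable exponents is then $\min\{2R\ln2-2,\,1\}$. Speeding up only the links between nodes 1 and 3 does not help, because the cut $\{1,3\}$ is unchanged.

### 5.2 Comparison with frozen linearizations

Let the state be $(\eta,\theta)\in\mathbb R^2\times\mathbb R^2$, with
$$\dot\eta=\begin{bmatrix}-1+\theta_1&\theta_2+2\\ \theta_2-2&-1-\theta_1\end{bmatrix}\eta,\qquad\dot\theta=u,$$
on the region $|\eta|<1$, $|\theta|<2$, $|u|<10$. Node 1 measures the state, node 2 measures $\theta$, and neither reads $u$. There is one link, from node 1 to node 2.

Variations hidden from node 2 obey the displayed linear equation. For every frozen $\theta$, its eigenvalues have real part $-1$. Every frozen linearization therefore suggests that node 2 needs no communication.

The symmetric part of the matrix has eigenvalues $-1\pm|\theta|$, and the trace is $-2$. This gives $h_0(\{2\})\le1$. Along $\eta=0$, $\theta=2(\cos4t,-\sin4t)$, which is a limit of admissible paths, the variation $e^t(\cos2t,-\sin2t)$ is hidden. Thus $h_0(\{2\})=1$, and a DUIO exists if and only if the link carries more than $1/\ln2$ bits per unit time.

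## 6. Conclusions

For input-affine plants with independent input directions, operating in a bounded region and observed over a rooted digital network, local robust estimation is governed by a nodewise rank condition and one inequality per cut. Each inequality compares the incoming rate with the entropy of the linearized motions hidden behind the cut. Large initial errors, noisy links, graphs without a root, and codes of low complexity remain open.

## References

Ahlswede, R., Cai, N., Li, S.-Y. R., and Yeung, R. W. (2000). Network information flow. *IEEE Trans. Inf. Theory*, 46.

Cao, G., and Wang, J. (2023). Distributed unknown input observer. *IEEE Trans. Autom. Control*, 68.

Ho, T., Médard, M., Koetter, R., Karger, D. R., Effros, M., Shi, J., and Leong, B. (2006). A random linear network coding approach to multicast. *IEEE Trans. Inf. Theory*, 52.

Kawan, C., and Delvenne, J.-C. (2016). Network entropy and data rates required for networked control. *IEEE Trans. Control Netw. Syst.*, 3.

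Liberzon, D., and Mitra, S. (2018). Entropy and minimal bit rates for state estimation and model detection. *IEEE Trans. Autom. Control*, 63.

Matveev, A. S., and Pogromsky, A. Y. (2016). Observation of nonlinear systems via finite capacity channels: Constructive data rate limits. *Automatica*, 70.

Matveev, A. S., and Pogromsky, A. Y. (2019). Observation of nonlinear systems via finite capacity channels, Part II: Restoration entropy and its estimates. *Automatica*, 103.

Matveev, A. S., Proskurnikov, A. V., Pogromsky, A. Y., and Fridman, E. (2019). Comprehending complexity: Data-rate constraints in large-scale networks. *IEEE Trans. Autom. Control*, 64.

Matveev, A. S., and Savkin, A. V. (2009). *Estimation and Control over Communication Networks*. Birkhäuser.

Saks, M., and Zhou, S. (1999). $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *J. Comput. Syst. Sci.*, 58.

Savkin, A. V. (2006). Analysis and synthesis of networked control systems: Topological entropy, observability, robustness and optimal control. *Automatica*, 42.

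Sibai, H., and Mitra, S. (2020). State estimation of open dynamical systems with slow inputs: Entropy, bit rates, and relation with switched systems. arXiv:2011.10496.

Slepian, D., and Wolf, J. K. (1973). Noiseless coding of correlated information sources. *IEEE Trans. Inf. Theory*, 19.

Tatikonda, S., and Mitter, S. (2004). Control under communication constraints. *IEEE Trans. Autom. Control*, 49.

Wei, Y., Disarò, G., Liu, W., Sun, J., Valcher, M. E., and Wang, G. (2024). Distributed data-driven unknown-input observers for state estimation. arXiv:2401.04660.

Witsenhausen, H. S. (1976). The zero-error side information problem and chromatic numbers. *IEEE Trans. Inf. Theory*, 22.

Yang, G., Barboni, A., Rezaee, H., and Parisini, T. (2022). State estimation using a network of distributed observers with unknown inputs. *Automatica*, 146.

Zamir, R., Shamai, S., and Erez, U. (2002). Nested linear/lattice codes for structured multiterminal binning. *IEEE Trans. Inf. Theory*, 48.

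Zhao, R., Yang, G., Parisini, T., and Chen, B. (2026). Distributed unknown input observer design: A geometric approach. arXiv:2603.18335.

## Appendix A. Covering ellipsoids, and proof of Lemma 1

We use two facts about an ellipsoid with semi-axes $a_1,\dots,a_k$.

**(E1)** It can be covered by $c\prod_l\max\{1,a_l\}$ open balls of radius $1/4$, where $c\ge1$ depends only on an upper bound for $k$. To see this, tile the circumscribed box with small cubes.

**(E2)** If it is covered by $J$ balls of radius $r$, then the product of any $k'$ of its semi-axes is at most $Jr^{k'}$. To see this, project on those axes and compare volumes.

*Proof of Lemma 1.* i) Admissible paths are uniformly bounded and uniformly Lipschitz, so $\mathcal K_T$ is compact. Let $x^k\to x$ uniformly, where the $x^k$ solve (1) in $\mathcal X$ with uniformly bounded inputs $u^k$. Passing to the limit in the integral form of (1) shows that every weak-* limit point of $u^k$ is an input for $x$. By Assumption 1 this input $u$ is unique, so $u^k\to u$ weak-*.

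The matrices in (4) are affine in $u$, with coefficients continuous in $x$. They are therefore bounded and converge weak-*. Their transition matrices are equicontinuous, and every uniform limit point solves the limiting linear integral equation. That equation has only one solution, which proves continuity.

ii) Suppose that $\zeta$ is hidden from $S$, and let $i\in S$. Differentiating $C_i\zeta=0$ gives $C_i\dot\zeta=-\dot C_i\zeta$. Since $H_iC_i$ is the identity on $\operatorname{range}B_i^p$,
$$\dot\zeta-A\zeta=H_iC_i(\dot\zeta-A\zeta)=-H_i(\dot C_i+C_iA)\zeta .$$
The converse follows from $\operatorname{range}H_i\subseteq\operatorname{range}B_i^p$.

iii) The sum in (5) is the logarithm of the largest norm of an exterior power of $e^{\alpha T}Z_S(x,T)$, the zeroth power included. A path in $\mathcal K_{T+T'}$ splits into a path in $\mathcal K_T$ and a shifted path in $\mathcal K_{T'}$, and a hidden variation stays hidden on both parts. Hence $\Lambda_\alpha(S,\cdot)$ is subadditive. It is $O(T)$ because the $A_i$ are bounded, and Fekete's lemma gives the limit.

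Enlarging $S$ restricts $Z_S$ to a subspace, which cannot increase the norms of its exterior powers. Finally, replacing $\gamma$ by $\beta$ increases each term of the sum by an amount in $[0,(\beta-\gamma)T]$. If the sum was positive, its largest term increases by exactly $(\beta-\gamma)T$. This proves (6). ∎

## Appendix B. Proof of Theorem 1 i)

Let $\alpha$ be attainable with constants $\kappa,\delta^*$.

*The rank condition.* Take $(x_0,u_0)\in\mathcal O$. Let $\omega\in\mathbb R^m$ vanish on the entries read by node $i$, and be so small that $(x_0,u_0+\omega)\in\mathcal O$. For small $t$, the trajectories from $x_0$ with constant inputs $u_0$ and $u_0+\omega$ are admissible on $[0,t]$, and no bit is sent in that interval.

Their final states are at distance $t|B(x_0)\omega|+O(t^2)$. For a suitable $c>0$, their outputs at node $i$ differ on $[0,t]$ by at most
$$\delta:=t|C_i(x_0)B(x_0)\omega|+ct^2 .$$
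Take $\bar\nu=\delta$ and let all guesses equal $x_0$. The noise can make the signals of node $i$ identical in the two cases. By (2), the final states are then at distance at most $4\kappa\delta$. Letting $t\to0$ gives
$$|B(x_0)\omega|\le4\kappa|C_i(x_0)B(x_0)\omega| .$$
By scaling and continuity, this holds for all $\omega$ supported on the unknown entries and all $x_0\in\mathcal X$. Assumption 1 now yields (3).

*The cut condition.* Fix $S$, $T$ and $x\in\mathcal K_T$. For $v\in V_S(x,T)$ with $|v|\le1$, let $\zeta_v$ be the hidden variation starting at $v$. For any $i\in S$,
$$\dot\zeta_v=A\zeta_v+B(x)\omega_v,\qquad\omega_v=B(x)^\dagger(A_i-A)\zeta_v .$$
The function $\omega_v$ is bounded uniformly in $v$. Since $B$ has full column rank, it vanishes on every entry read by a node of $S$.

Take an admissible trajectory $(\bar x,\bar u)$ close to $x$. Let $\bar\zeta_v$ solve the same linear equation along $(\bar x,\bar u)$, with the same $v$ and $\omega_v$. By Lemma 1 i) and variation of constants, we can choose $\bar x$ so that, on $[0,T]$ and for all such $v$,
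$$|\bar\zeta_v-\zeta_v|\le\tfrac12e^{-\alpha T},\qquad|C_j(\bar x)\bar\zeta_v|\le\tfrac12e^{-\alpha T}\quad(j\in S).$$

Let $x_v$ be the trajectory from $\bar x(0)+\delta v$ with input $\bar u+\delta\omega_v$. For small $\delta$ it is admissible, and $x_v=\bar x+\delta\bar\zeta_v+O(\delta^2)$ uniformly in $v$. Put $\bar\nu=\delta e^{-\alpha T}$ and fix $\delta\le\delta^*$ small enough that
$$|x_v(T)-\bar x(T)-\delta\zeta_v(T)|\le\bar\nu,\qquad|g_j(x_v)-g_j(\bar x)|\le\bar\nu\quad(j\in S).$$

Give every node the guess $\bar x(0)$, and choose the noise so that $y_j=g_j(\bar x)$ for $j\in S$. The guesses and signals in $S$ are now independent of $v$. By induction over the transmission instants, the estimate $\hat x_i(T)$ of a node $i\in S$ depends only on the bits that entered $S$. It therefore takes at most $J=2^{b_0|\mathcal E|}e^{\operatorname{cap}(S)T}$ values.

By (2), its error is at most $2\kappa\bar\nu$. Hence the ellipsoid $\{e^{\alpha T}\zeta_v(T):|v|\le1\}$ is covered by $J$ balls of radius $2\kappa+1$. Apply (E2) to the semi-axes longer than one, and take the supremum over $x$:
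$$\Lambda_\alpha(S,T)\le\operatorname{cap}(S)T+b_0|\mathcal E|\ln2+n\ln(2\kappa+1).$$
Dividing by $T$ and letting $T\to\infty$ proves (7). ∎

## Appendix C. Proof of Lemma 2

The map $H_i$ is smooth near $\mathcal X$. Extend it smoothly to $\mathbb R^n$ with a cutoff. Given the true trajectory $(x,u)$, define
$$F(t,\xi)=\big(I-H_i(\xi)C_i(\xi)\big)\big(f(\xi)+B(\xi)u(t)\big)+H_i(\xi)C_i(x(t))\dot x(t).$$
Then $F(t,x(t))=\dot x(t)$. The total factor multiplying $H_i(\xi)$ vanishes at $\xi=x(t)$, so the symmetry of $D^2g_i$ gives $\partial_\xi F(t,x(t))=A_i(t)$. The first two derivatives of $F$ in $\xi$ are bounded on the convex hull of $\mathcal X$, uniformly over admissible trajectories.

Let $\xi$ be a local fit and put $\mu=g_i(\xi)-g_i(x)$. Then $|\mu|\le2\bar\nu$ and $|d(0)|\le2\delta$. The inputs of $\xi$ and $x$ differ only in $w_i$, and $(I-H_iC_i)B_i^p=0$ on $\mathcal X$. Therefore
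$$\dot\xi=F(t,\xi)+H_i(\xi)\dot\mu .$$

The function $H_i(\xi(t))$ is bounded and Lipschitz, with uniform constants. Integration by parts gives $\big|\int_0^tH_i(\xi)\dot\mu\big|\le c_T\bar\nu$. Gronwall's inequality then yields $|d|\le c_T\delta$, after enlarging $c_T$. By Taylor's formula,
$$d(t)=d(0)+\int_0^tA_id+O(\bar\nu+\delta^2),\qquad C_id=\mu+O(\delta^2),$$
with constants that depend only on $T$ and the plant. A second application of Gronwall's inequality completes the proof. ∎

## Appendix D. Proof of Lemma 3

*Step 1: a finite grid suffices on a fixed horizon.* Put $J_S=e^{(h_\gamma(S)+\epsilon)T_0}$. By (5) and (E1), we can choose $T_0\ge1$ so that, for all $S$ and all $x\in\mathcal K_{T_0}$, the ellipsoid
$$E(x)=\{e^{\gamma T_0}Z_S(x,T_0)v:\ v\in V_S(x,T_0),\ |v|\le1\}$$
is covered by at most $J_S$ open balls of radius $1/4$.

Fix $S$ and $i\in S$. For a positive integer $q$, let $E_q(x)$ be the set of vectors $\Psi_i(T_0,0)v$ such that $|v|\le1$ and
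$$|\Psi_j(t,0)v-\Psi_i(t,0)v|\le\frac1q,\qquad|C_j(x(t))\Psi_j(t,0)v|\le\frac1q\tag{10}$$
for all $j\in S$ and all $t\in\{0,T_0/q,\dots,T_0\}$. We claim that, for all large $q$, every $E_q(x)$ is covered by at most $J_S$ open balls of radius $1/4$.

Otherwise, take counterexamples with $q_k\to\infty$ and $x^k\to x$, and fix such a cover of $E(x)$. Each $E_{q_k}(x^k)$ has a point outside this cover, arising from some $v^k$. We may assume that $v^k\to v$. By Lemma 1 i) and the density of the grids, the left sides of (10), evaluated for $v$ along $x$, vanish at all $t\in[0,T_0]$. Lemma 1 ii) gives $v\in V_S(x,T_0)$. The chosen points thus converge to a point of $E(x)$, which contradicts the openness of the cover.

Fix one $q$ that works for all $S$, and set $\tau=T_0/q$. From now on, constants are independent of $T$ and $x$. Each block row and block column of $Q_i(x)$ contains a bounded number of nonzero blocks, all of bounded norm. So $\|Q_i(x)\|$ is bounded.

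*Step 2: concatenation.* Let $x\in\mathcal K_T$. Suppose that $|Q_S(x)d|\le\rho$ and that $v=d_{lq}$ has norm at most one, where $l<T/T_0$. Summing at most $q$ residuals gives
$$|d_{lq+k}-\Psi_j(t_{lq+k},t_{lq})v|\le c\rho\qquad(0\le k\le q,\ j\in S).\tag{11}$$
We also have $|C_jd_{lq+k}|\le\rho$. Fix $\rho\in(0,1]$ so small that $c\rho\le1/4$ and that these bounds imply (10) along $x(lT_0+\cdot)$. Then $d_{(l+1)q}$ lies in one of at most $J_S$ balls of radius $1/2$. These balls do not depend on $d$.

Let $\mathcal Z=\{z:|Q_S(x)z|\le\rho/2\}$. We show by induction on $l$ that $\mathcal Z$ splits into at most $J_S^{\,l}$ classes, within each of which any two elements differ by at most one at the indices $0,q,\dots,lq$. For $l=0$ this follows from $|z_0|\le\rho/2$. For the inductive step, fix an element $z'$ of a class. Apply the preceding paragraph to $d=z-z'$, and subdivide the class according to the ball that contains $d_{(l+1)q}$.

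At $l=T/T_0$ there are at most $e^{(h_\gamma(S)+\epsilon)T}$ classes. By (11), two elements of one class differ by a bounded amount at every index. Each class therefore has diameter at most $c'\sqrt T$.

*Step 3: volumes.* The matrix $Q_S(x)$ is injective, so $\mathcal Z$ is an ellipsoid with semi-axes $\rho/(2s_l(Q_S(x)))$. Let $k'$ be the number of indices $l\le k$ with $s_l(Q_S(x))<1$. By (E2),
$$\prod_{l\le k'}\frac1{s_l(Q_S(x))}\le e^{(h_\gamma(S)+\epsilon)T}\Big(\frac{2c'\sqrt T}{\rho}\Big)^{k'}.$$
Taking logarithms, with $c_0$ large enough, proves the lemma. ∎

## Appendix E. Proof of Lemma 4

Rescale so that $4\delta=1$. The constants $c$ and the $o(\cdot)$ terms below are uniform over all families satisfying (9). All nodes make each choice by the same fixed rule.

*Step 1: reduction to bounded dimension.* By (9), the matrix $\tilde Q_i$ has fewer than $\lceil\lambda/\epsilon\rceil$ singular values below $e^{-\epsilon T}$. Take the corresponding right singular vectors for all $i$, and let the columns of $P$ be an orthonormal basis of their span. The number $k$ of these columns is at most $k^*$. The range of $I-PP^\top$ is orthogonal to all the chosen singular vectors, so
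$$|(I-PP^\top)(\chi_i-\chi)|\le e^{\epsilon T}.\tag{12}$$
If $k=0$, we are done. Otherwise, define
$$L_i=(P^\top\tilde Q_i^\top\tilde Q_iP)^{1/2},\qquad\Delta=1+2c_0e^{\epsilon T},\qquad\theta=P^\top\chi/\Delta .$$
By (12), $|L_iP^\top(\chi_i-\chi)|=|\tilde Q_iPP^\top(\chi_i-\chi)|\le\Delta$. Node $i$ computes $a_i=\lfloor L_iP^\top\chi_i/\Delta\rfloor\in\mathbb Z^k$. With $r=1+\sqrt k$, we obtain
$$|a_j-L_j\theta|\le r\qquad\text{for all }j.\tag{13}$$

Call an integer tuple $(a_j)_{j\in\mathcal M}$ *feasible* if (13) holds for some $\theta\in\mathbb R^k$. The matrix $L_S$ has the same singular values as $\tilde Q_SP$. By the Courant–Fischer theorem, $s_l(L_S)\ge s_l(\tilde Q_S)$ for $l\le k$.

*Step 2: counting differences.* Let $\mathcal D_S$ be the set of differences $b$ of two feasible tuples such that $b_j=0$ for all $j\in S$. For each such $b$ there is $\vartheta$ with $|b_j-L_j\vartheta|\le2r$ for all $j$. In particular, $|L_S\vartheta|\le2r\sqrt M$.

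By (9) and (E1), the ellipsoid of these $\vartheta$ is covered by $ce^{(h_\gamma(S)+2\epsilon)T}$ unit balls. Since $\|L_j\|\le2c_0$ and $k\le k^*$, each ball accounts for a bounded number of integer tuples. Thus
$$|\mathcal D_S|\le ce^{(h_\gamma(S)+2\epsilon)T}.\tag{14}$$
The bound on $s_1(L_S)$ also shows that, for large $T$, every entry of every $b\in\mathcal D_S$ has modulus less than $e^{\lambda T}$.

*Step 3: passing to a finite field.* Put $\ell=\lceil\sqrt T\rceil$ and choose a prime $p$ with $2^{\ell-1}<p\le2^\ell$. One symbol of $\mathbb F_p$ then costs $\ell$ bits. Let $J=O(\sqrt T)$ be the least integer with $p^J>e^{\lambda T}$. Node $j$ reduces each entry of $a_j$ modulo $p^J$ and writes it with $J$ base-$p$ digits. Together, the digits of all nodes form a vector $\mathbf a\in\mathbb F_p^{MkJ}$.

Take feasible tuples $a,a'$ for which $S=\{j:a_j=a_j'\}$ is nonempty, and put $\mathbf b=\mathbf a-\mathbf a'$. By the bound on the entries, the block of $\mathbf b$ at node $j$ is zero exactly when $j\in S$. The vector $\mathbf b$ is determined by $a-a'\in\mathcal D_S$ and by the carries in the addition $a'+(a-a')$ modulo $p^J$. Each carry is zero or one. So, for given $S$, the number of possible vectors $\mathbf b$ is at most
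$$2^{MkJ}|\mathcal D_S|\le e^{(h_\gamma(S)+2\epsilon)T+o(T)}.\tag{15}$$

*Step 4: the network code.* Use $\lfloor T^{1/4}\rfloor-1$ rounds, each a half-open interval of length $T^{3/4}$. In each round, link $e$ carries $m_e=\lfloor(R_eT^{3/4}-b_0)/\ell\rfloor$ symbols. Each symbol is a linear combination of the sender's own digits and the symbols it received in earlier rounds. Choose all coefficients independently and uniformly in $\mathbb F_p$.

Let $\mathcal M_i$ consist of $i$ and all nodes with a path to $i$. Fix a vector $\mathbf b$ from Step 3 whose set $S$ contains $i$ but not all of $\mathcal M_i$. By linearity, node $i$ confuses $a$ with $a'$ exactly when it receives only zeros on input $\mathbf b$.

Run the code on $\mathbf b$, and let $S_t$ be the set of nodes that hold only zeros after round $t$. Then $S=S_0\supseteq S_1\supseteq\cdots$. Given the past, the symbols sent by nodes outside $S_t$ are independent and uniform. The conditional probability that $S_{t+1}=S_t$ is therefore
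$$p^{-\sum_{e\text{ entering }S_t}m_e}=\exp\big(-(\operatorname{cap}(S_t)-o(1))T^{3/4}\big).$$

Suppose that $i$ belongs to every $S_t$. Each $S_t$ misses a node with a path to $i$, so some link enters $S_t$. By (8) and monotonicity,
$$\operatorname{cap}(S_t)\ge h_\gamma(S_t)+3\epsilon\ge h_\gamma(S)+3\epsilon .$$
A decreasing chain of sets changes in at most $M$ rounds, and there are at most $T^{M/4}$ possible chains. Node $i$ thus receives only zeros with probability at most $e^{-(h_\gamma(S)+3\epsilon)T+o(T)}$.

Sum this bound over $i$, $S$ and $\mathbf b$. By (15), the total is at most $e^{-\epsilon T+o(T)}$, which is less than one for large $T$. Hence some fixed choice of coefficients has the following property: any two feasible tuples that give node $i$ the same $a_i$ and the same received symbols agree on all of $\mathcal M_i$. The nodes use the first such choice in a fixed enumeration.

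*Step 5: decoding.* Node $i$ selects a feasible tuple consistent with $a_i$ and with the symbols it received, together with a corresponding $\theta'$ in (13). Then $|L_{\mathcal M_i}(\theta-\theta')|\le2r\sqrt M$.

No link enters $\mathcal M_i$, so (8) gives $h_\gamma(\mathcal M_i)=0$. By (9), $s_1(L_{\mathcal M_i})\ge e^{-2\epsilon T}$, and hence $|\theta-\theta'|\le ce^{2\epsilon T}$. Together with (12), this shows that
$$\hat\chi_i=\Delta P\theta'+(I-PP^\top)\chi_i$$
is within $ce^{3\epsilon T}$ of $\chi$. ∎

## Appendix F. Proof of Theorem 1 ii)

*Parameters.* Choose $\gamma\in(\alpha,\beta)$. By (6) and the hypothesis, condition (8) holds for some $\epsilon\in(0,(\gamma-\alpha)/4]$. Take $T_0,\tau,c_0$ from Lemma 3, and let $T$ be a large multiple of $T_0$.

Lemma 3 with $k=1$ gives $s_1(Q_S(x))\ge e^{-\lambda T}$ for all $S$ and all $x\in\mathcal K_T$. Consider any matrices with
$$\|\tilde Q_j-Q_j(x)\|\le e^{-2\lambda T}\qquad\text{for all }j.\tag{16}$$
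For large $T$, they satisfy $s_l(\tilde Q_S)\ge s_l(Q_S(x))/2$ and $|\tilde Q_jz|\le\frac43|Q_j(x)z|$ for all $z$. Lemma 3 with $k=k^*$ then gives (9).

Let $D=O(T^2)$ be the total number of entries of $Q_1,\dots,Q_M$. Fix $T$ so large that the preceding statements and Lemma 4 hold, that $c_1e^{3\epsilon T}\le e^{(\gamma-\alpha)T}$, and that a root can send an integer in $\{0,\dots,D\}$ to all nodes in time less than $T^{3/4}$. The last task takes time $O(\log T)$. Put $\eta=e^{-2\lambda T}/(D(D+2))$.

By Lemma 2 and the uniform continuity of $Q_j$ on $\mathcal K_T$, there is $K\ge1$ with the following property. If $K\bar\nu\le\delta\le1/K$, then every local fit $\xi_i$ on a block satisfies:

(a) $|Q_i(x)(\chi_i-\chi)|\le3\delta$;

(b) for all $j$, every entry of $Q_j(\xi_i)$ differs from that of $Q_j(x)$ by less than $\eta/4$.

For (a), note that the first block of the vector has norm at most $2\delta$. The remaining blocks have total norm at most $c_T'(\bar\nu+\delta^2)\le2c_T'\delta/K$, for a constant $c_T'$.

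*Agreement on one linearization.* Each node $i$ computes the $D$ entries of $Q_1(\xi_i),\dots,Q_M(\xi_i)$. By (b), the values obtained by two nodes differ by less than $\eta/2$.

Consider the grids $\eta(s+(D+1)\mathbb Z)$ for $s=0,\dots,D$. A real number lies at distance less than $\eta/2$ from at most one of them. A designated root can therefore choose $s$ so that all of its $D$ values lie at distance at least $\eta/2$ from grid $s$. It broadcasts $s$, and every node rounds its own values down to that grid.

All nodes obtain the same matrices $\tilde Q_j$. Each entry is within $(D+2)\eta$ of the true one, so (16) holds. By (a), $|\tilde Q_i(\chi_i-\chi)|\le4\delta$ for all $i$.

*One block.* Lemma 4 now applies in the remaining time $T-T^{3/4}$. Multiply the last $n$ components of $\hat\chi_i$ by $e^{-\gamma T}$. The result estimates the state at the end of the block with error at most
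$$c_1e^{(3\epsilon-\gamma)T}\delta\le e^{-\alpha T}\delta .$$

*Recursion.* Put $\delta^*=1/(K(K+1))$. Given $\delta,\bar\nu\le\delta^*$, define
$$\delta_k=\delta e^{-\alpha kT}+K\bar\nu .$$
Then $K\bar\nu\le\delta_k\le1/K$ and $e^{-\alpha T}\delta_k\le\delta_{k+1}$.

We claim that, while the trajectory remains admissible, node $i$ holds by time $(k+1)T$ a guess $\pi_i^k$ with $|\pi_i^k-x(kT)|\le\delta_k$. For $k=0$, take $\pi_i^0=\pi_i$. Given $\pi_i^k$, the node computes at time $(k+1)T$ a local fit on $[kT,(k+1)T]$, with $\delta_k$ in place of $\delta$. The two communication steps take place during $[(k+1)T,(k+2)T)$ and produce $\pi_i^{k+1}$.

For $t<T$, let $\hat x_i(t)$ be the endpoint of a local fit on $[0,t]$ started from $\pi_i^0$. For $(k+1)T\le t<(k+2)T$, let it be the endpoint of a local fit on $[kT,t]$ started from $\pi_i^k$. These rules are causal. Lemma 2 gives, with $k=0$ in the first case,
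$$|x(t)-\hat x_i(t)|\le c_T\delta_k\le c_T\big(e^{2\alpha T}\delta e^{-\alpha t}+K\bar\nu\big).$$
This is (2), with $\kappa$ independent of $\delta$ and $\bar\nu$. ∎

## Appendix G. Proof of Corollary 1

We first show that, under (3), a set $S$ is detectable if and only if $h_\alpha(S)=0$ for some $\alpha>0$.

If $h_\alpha(S)=0$, every hidden variation satisfies $|\zeta(T)|\le e^{-\alpha T+o(T)}|\zeta(0)|$, so $S$ is detectable.

Conversely, let $S$ be detectable. We claim that there is $T^*$ such that every variation hidden along a path in $\mathcal K_{T^*}$ satisfies $|\zeta(t)|\le|\zeta(0)|/2$ at some $t\in[1,T^*]$. Otherwise, there are $x^k\in\mathcal K_k$ and hidden variations $\zeta^k$ with $|\zeta^k(0)|=1$ and $|\zeta^k|>1/2$ on $[1,k]$. By Lemma 1 i) and ii), a diagonal subsequence converges to a variation that is hidden on $[0,\infty)$ and does not tend to zero. This contradicts detectability.

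Iterating the claim gives $\|Z_S(x,T)\|\le c\,2^{-T/T^*}$ uniformly in $x$. Hence $h_\alpha(S)=0$ for $\alpha\le(\ln2)/T^*$.

Now suppose that some $\alpha>0$ is attainable. Theorem 1 i) gives a). No link enters $\mathcal R$, so (7) gives $h_\alpha(\mathcal R)=0$, and hence b). If $\operatorname{cap}(S)>0$, then (6) and (7) give
$$h_0(S)\le(\operatorname{cap}(S)-\alpha)^+<\operatorname{cap}(S),$$
which is c).

Conversely, assume a)–c). Every nonempty set that no link enters contains $\mathcal R$. By b) and monotonicity, such a set has $h_\beta(S)=0$ for small $\beta>0$. For every other set, c) and (6) give $h_\beta(S)\le h_0(S)+n\beta\le\operatorname{cap}(S)$ for small $\beta>0$. Theorem 1 ii) applies. ∎

## Appendix H. Proof of Theorem 2

As in the consistency argument of Wei et al. (2024), Assumption 3 shows that the kernel of $[N_i^1\ N_i^2\ N_i^3\ N_i^4]$ is
$$\{(\Theta z+B_i^mu_i+B_i^pw_i,\ z,\ u_i,\ \Gamma_iz):\ z,u_i,w_i\text{ arbitrary}\}.\tag{17}$$
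Taking $z=\phi(x)$, we see that the data determine the possible velocities at each state and all noise-free triples $(x,u_i,y_i)$. Admissibility depends only on $x$ and $\dot x$. So the data determine $\mathcal X$, the sets $\mathcal K_T$, and the local fits.

From (17), $\ker N_i^1=\operatorname{range}B_i^p$. Also, $\Gamma_i=Y_i\Xi_i^\dagger$, because $\Xi_i$ has full row rank. Since $B_i^p$ has full column rank, this proves i).

A variation is hidden from node $i$ exactly when $(\dot\zeta,D\phi(x)\zeta,0,0)$ belongs to (17). This proves ii).

For iii), it remains to recover the matrices $A_i$ along a given path. The subspace (17) determines $\Gamma_i$, and hence $C_i=\Gamma_iD\phi$. The matrix $H_i$ is unchanged when $B_i^p$ is replaced by any basis of $\ker N_i^1$. Choose any $\Theta_i$ with
$$N_i^1\Theta_i+N_i^2+N_i^4\Gamma_i=0 .$$
The true $\Theta$ is one solution, so the columns of $\Theta_i-\Theta$ lie in $\operatorname{range}B_i^p$. The matrix $I-H_iC_i$ annihilates this subspace. Therefore
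$$A_i=(I-H_iC_i)\,\Theta_i\,D\phi(x)-H_i\dot C_i ,$$
and every term on the right is determined by the data. ∎
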